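# The Price of Selecting 1-NN Prototypes for Concentric Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-neighbour classifier can be compressed either by selecting prototypes from the data or by generating them anywhere in space. Concentric circles are a difficult test case for both approaches, but existing analyses assume equally spaced circles with evenly spaced prototypes on them. We remove these assumptions and determine both optima for every sequence of radii, up to a factor depending only on the dimension. In the plane, whenever $n$ generated prototypes suffice, so do $O(n^{7/5})$ selected ones, and the exponent $7/5$ cannot be lowered. For a large fixed number of equally spaced spheres, we also find the exact exponential growth rate of both optima in the dimension. The two rates coincide, and rotating prototypes from sphere to sphere is exponentially better than aligning them.

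## 1 Background

The 1-Nearest Neighbour (1-NN) classifier labels a point by its closest stored example, so its cost depends on how many examples it stores. Prototype selection keeps a subset of the data (Hart, 1968; Garcia et al., 2012), while prototype generation allows arbitrary locations (Triguero et al., 2012). Optimal selection is NP-hard (Wilfong, 1991). General guarantees have been obtained from covers at the scale of the margin (Gottlieb et al., 2014; Khoury and Hadfield-Menell, 2018) and from counts of border points (Flores-Velazco and Mount, 2019). On Boolean data, generation can be exponentially better than selection (Hajnal et al., 2020).

Sucholutsky and Schonlau (2020a) found that common prototype heuristics fail on $N$ equally spaced concentric circles, each forming its own class. They then studied prototypes spaced evenly on the circles and optimized the rotation between adjacent circles (Sucholutsky and Schonlau, 2020b). Their best configuration aligns the prototypes along common rays and uses about $\pi N^{3/2}$ of them. That work, which is the closest to ours, leaves open how much is lost by keeping prototypes on the circles, by counting one adjacent pair at a time, and by aligning them.

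We answer all three questions. We first give formulas for the optimal numbers of selected and generated prototypes, for arbitrary radii in $\mathbb R^d$. In the plane, they show that leaving the circles can reduce $n$ prototypes to order $n^{5/7}$, and never further. They also show that when the adjacent pairs cost $L$ prototypes in total, the whole dataset can cost order $L^{7/5}$, and never more. Finally, for many equally spaced spheres in high dimension, we show that alignment loses a factor of roughly $2^{d/2}$, and that this exponential factor can be recovered without leaving the spheres.

Several ingredients are standard. Counting spherical caps is the usual lower bound in polytope approximation (see Dudley, 1974). Reflecting a prototype to create a prescribed facet appears in Salzberg et al. (1995) and Gunn and Kuncheva (2019). Our slowly varying scales resemble the size functions of mesh generation (Ruppert, 1995), and our two-stage covering resembles successive refinement (Equitz and Cover, 1991).

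## 2 Theory

### 2.1 Preliminaries

Let $d\ge2$, let $q=(d-1)/2$, and let $\mathbb S$ be the unit sphere in $\mathbb R^d$. We are given radii $0<r_1<\dots<r_N$ with $N\ge2$. Class $t$ is the sphere $r_t\mathbb S$, and it receives a finite nonempty set $P_t\subset\mathbb R^d$ of prototypes. Write $D_t(x)=\operatorname{dist}(x,P_t)$. The prototypes *separate* the classes if

$$D_t(x)<D_s(x)\qquad\text{for all }t,\text{ all }x\in r_t\mathbb S\text{ and all }s\ne t.$$

Let $\mathrm{Gen}$ be the minimum of $\sum_t|P_t|$ over separating prototypes. Let $\mathrm{Sel}$ be the same minimum subject to $P_t\subset r_t\mathbb S$. The earlier papers also treat the origin as a class. This adds one prototype to each construction below and cannot decrease either minimum.

We describe the radii by their relative gaps,

$$\gamma_i=1-\frac{r_i}{r_{i+1}}\quad(1\le i<N),\qquad \gamma_0=\gamma_N=1.$$

Set

$$L=\sum_{i=1}^{N-1}\gamma_i^{-q},\qquad \ell(s,t)=\sum_{\min(s,t)\le i<\max(s,t)}\gamma_i^2 .$$

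The two optima are governed by the sequences

$$\lambda_t=\min_{1\le s\le N}\big[\min(\gamma_{s-1},\gamma_s)+\ell(s,t)\big],\qquad
\mu_t=\min_{1\le s\le N}\big[\max(\gamma_{s-1},\gamma_s)+\ell(s,t)\big].$$

Both take values in $(0,1]$, and the definitions give

$$\lambda_t\le\min(\gamma_{t-1},\gamma_t),\quad \mu_t\le\max(\gamma_{t-1},\gamma_t),\quad |\lambda_{t+1}-\lambda_t|\le\gamma_t^2,\quad|\mu_{t+1}-\mu_t|\le\gamma_t^2. \tag{1}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending only on $d$. By comparing areas, an $\varepsilon$-separated subset of $\mathbb S$ has $\lesssim\varepsilon^{-2q}$ points when $\varepsilon\le1$. Likewise, covering $\mathbb S$ takes $\gtrsim\varepsilon^{-2q}$ balls of radius $\varepsilon$.

Let $M_d(\kappa)$ be the least number of caps $\{\theta\in\mathbb S:\langle\theta,\omega\rangle\ge\kappa\}$, with $\omega\in\mathbb S$, that cover $\mathbb S$. Wyner (1967) proved that for fixed $0<\kappa<1$,

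$$\lim_{d\to\infty}M_d(\kappa)^{1/d}=(1-\kappa^2)^{-1/2}. \tag{2}$$

Finally, for finite $A\subset\mathbb S$ and $\theta\in\mathbb S$, we have

$$\operatorname{dist}(R\theta,rA)^2=(R-r)^2+Rr\operatorname{dist}(\theta,A)^2. \tag{3}$$

### 2.2 Upper bounds

We need to change the density of prototypes between spheres while barely changing the distance to the nearest one. We do this by letting new points slide out of old ones.

**Lemma 1 (Sliding Nets).** *There are finite sets $A(\nu)\subset\mathbb S$, for $0<\nu\le1$, such that $f_\nu(\theta)=\operatorname{dist}(\theta,A(\nu))^2$ satisfies*

$$f_\nu\le\nu,\qquad |f_\nu-f_{\nu'}|\le2|\nu-\nu'|\qquad\text{on }\mathbb S.$$

*Moreover, $|A(\nu)|\lesssim\nu^{-q}$, and every ball of radius $5\sqrt\nu$ contains $\lesssim1$ points of $A(\nu)$.*

*Proof.* Choose $B_1\subset B_2\subset\cdots$ so that $B_j$ is a maximal $2^{-j}$-separated subset of $\mathbb S$. Fix $j\ge0$. As $\nu$ decreases from $4^{-j}$ to $4^{-j-1}$, move one point to each $b\in B_{j+2}$ from a nearest point of $B_{j+1}$, at constant speed along a shortest arc. Let $A(\nu)$ be the set of current positions. The definitions agree at the endpoints of these intervals.

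The points of $B_{j+1}$ stay fixed, so $\sqrt{f_\nu}\le2^{-j-1}\le\sqrt\nu$. Each arc has length at most $\frac\pi2 2^{-j-1}$ and is traversed in time $3\cdot4^{-j-1}$. Hence $\sqrt{f_\nu}$ is Lipschitz in $\nu$ with constant $\frac\pi62^{j+1}$, and $f_\nu$ is Lipschitz with constant $\pi/3<2$.

Each moving point stays within $2^{-j-1}$ of its destination, and the destinations are $2^{-j-2}$-separated. This gives both counting statements. ∎

**Lemma 2 (Comparing Two Spheres).** *Let $0<r<r'$, $g=r'-r$ and $\gamma=g/r'$. Let $A,A'\subset\mathbb S$ be finite sets whose squared distance functions $f,f'$ satisfy*

$$|f-f'|+\gamma f\le\gamma^2/2\qquad\text{on }\mathbb S. \tag{4}$$

*Put $\Phi(x)=\operatorname{dist}(x,rA)^2-\operatorname{dist}(x,r'A')^2$. Then $\Phi(x)<0$ when $|x|<r+g/4$, and $\Phi(x)\ge\frac g2(|x|-r)$ when $|x|\ge r'$.*

*Proof.* By (3),

$$\Phi(R\theta)=g(2R-r-r')+R\,\big(rf(\theta)-r'f'(\theta)\big).$$

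By (4), $|rf-r'f'|\le r'(|f-f'|+\gamma f)\le g\gamma/2$. If $R<r+g/4$, the first term is less than $-g^2/2$ and the second is at most $g^2/2$. If $R\ge r'$, the first term is at least $g(R-r)$. The second is then at least $-g(R-r)/2$, because $R\gamma\le R-r$. ∎

**Theorem 3 (Upper Bound - Selected Prototypes).** *There are separating prototypes $P_t\subset r_t\mathbb S$ with $|P_t|\lesssim\lambda_t^{-q}$ for every $t$.*

*Proof.* Take $P_t=r_tA(\lambda_t/6)$. For spheres $t$ and $t+1$, Lemma 1 and (1) bound the left side of (4) by $\gamma_t^2/3+\gamma_t^2/6$. Thus $D_t<D_{t+1}$ for $|x|\le r_t$, and $D_t>D_{t+1}$ for $|x|\ge r_{t+1}$. Chaining these inequalities proves separation. ∎

Generated prototypes can do better, because reflections handle an isolated narrow gap without affecting the other spheres.

**Theorem 4 (Upper Bound - Generated Prototypes).** *There are separating prototypes with $|P_t|\lesssim\gamma_{t-1}^{-q}+\mu_t^{-q}$ for every $t$.*

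*Proof.* Call a gap $1\le i<N$ *narrow* if $\gamma_i<\mu_i/100$. For such a gap, $\mu_{i+1}\ge\mu_i-\gamma_i^2>\mu_i/2>\gamma_i$. So (1) forces

$$\gamma_{i+1}\ge\mu_{i+1}>\mu_i/2>\gamma_i. \tag{5}$$

In particular, no two narrow gaps are adjacent. Call class $i+1$ *reflected* if gap $i$ is narrow, and call every other class *regular*.

*Regular classes.* Let $c=10^{-3}$ and give each regular class the set $P_t=r_tA(c\mu_t)$. We check (4) for consecutive regular classes.

- For classes $t$ and $t+1$, gap $t$ is not narrow. The left side of (4) is at most $2c\gamma_t^2+100c\gamma_t^2$.
- For classes $i$ and $i+2$ with gap $i$ narrow, the relative gap $\gamma=1-r_i/r_{i+2}$ is at least $\gamma_{i+1}$. By (1) and (5), the left side is at most $4c\gamma^2+2c\gamma^2$.

Lemma 2 therefore applies in both cases.

*Reflected classes.* Let gap $i$ be narrow, so that class $i$ is regular. Put $\bar r=(r_i+r_{i+1})/2$, and let $\Omega$ be a maximal $\sqrt{\gamma_i}$-separated subset of $\mathbb S$. For every $\omega\in\Omega$ and $a\in A(c\mu_i)$ with $|a-\omega|\le\sqrt{c\mu_i}+\sqrt{\gamma_i}$, place in $P_{i+1}$ the point

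$$p^*=p+2\delta\omega,\qquad\text{where }p=r_ia,\quad\delta=\bar r-\langle p,\omega\rangle>0.$$

Since $\sqrt{c\mu_i}+\sqrt{\gamma_i}\le5\sqrt{c\mu_i}$, Lemma 1 gives $|P_{i+1}|\lesssim|\Omega|\lesssim\gamma_i^{-q}$. Expanding the square gives

$$|x-p^*|^2=|x-p|^2-4\delta\,(\langle x,\omega\rangle-\bar r). \tag{6}$$

We use three consequences.

(i) If $|x|\le r_i$, then $D_{i+1}(x)>D_i(x)$. This is immediate from (6).

(ii) If $|x|=r_{i+1}$, then $D_{i+1}(x)<D_i(x)$. To see this, take $a$ and $\omega$ nearest to $x/|x|$. This pair is one of those used above, $|x-p|=D_i(x)$, and $\langle x,\omega\rangle>r_{i+1}(1-\gamma_i/2)=\bar r$.

(iii) If $i+2\le N$ and $|x|\ge r_{i+2}$, then $D_{i+1}(x)>D_{i+2}(x)$. Indeed, with $g=r_{i+2}-r_i$, (5) gives

$$\delta=\tfrac12r_{i+1}\gamma_i+\tfrac12r_i|a-\omega|^2\le r_{i+1}\big(\tfrac32\gamma_i+c\mu_i\big)<0.032\,r_{i+1}\gamma_{i+1}<g/8 .$$

Then (6) and Lemma 2 give $D_{i+1}(x)^2>D_i(x)^2-\frac g2(|x|-r_i)\ge D_{i+2}(x)^2$. The same estimate shows that $r_{i+1}-r_i\le2\delta<g/4$.

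*Separation.* Let $x$ lie on sphere $t$. By Lemma 2 and the last inequality, the unique nearest regular class is $t$ if $t$ is regular, and $t-1$ otherwise. In the second case class $t$ is closer still, by (ii). Every other reflected class is strictly farther than some regular class, by (i) or (iii). ∎

### 2.3 Lower bounds

Fix any separating prototypes. The closed Voronoi cell of a prototype $p\in P_t$ is convex, contains $p$, and meets no sphere other than sphere $t$.

**Lemma 5 (Lower Bound - One Pair).** *For $1\le i<N$, we have $|P_{i+1}|\ge M_d(1-\gamma_i)\gtrsim\gamma_i^{-q}$.*

*Proof.* A cell that meets sphere $i+1$ avoids sphere $i$, and so avoids the ball it bounds. It therefore lies in a half-space $\langle x,\omega\rangle\ge r_i$ with $\omega\in\mathbb S$. The directions of its points on sphere $i+1$ lie in the cap $\langle\theta,\omega\rangle\ge1-\gamma_i$, and this cap lies within distance $\sqrt{2\gamma_i}$ of $\omega$. ∎

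To go beyond single pairs, we track the normalized squared covering radius

$$F_t=\max_{x\in r_t\mathbb S}D_t(x)^2/r_t^2,\qquad\text{which satisfies}\qquad|P_t|\gtrsim F_t^{-q}.$$

The next two proofs show that narrow gaps force $F_t$ to be of first order in the gaps, while $F_t$ can change only by second-order amounts from one sphere to the next. A dense set of prototypes therefore forces dense sets on many other spheres.

**Theorem 6 (Lower Bound - Selected Prototypes).** *If $P_t\subset r_t\mathbb S$ for all $t$, then $|P_t|\gtrsim\lambda_t^{-q}$ for every $t$.*

*Proof.* Here $F_t\le4$ for all $t$. Fix $1\le i<N$ and write $\gamma=\gamma_i$. A point of sphere $i+1$ and its nearest prototype lie in the same cap from the proof of Lemma 5, so $F_{i+1}\le8\gamma$. Applying (3) to the separation inequalities on spheres $i+1$ and $i$ gives

$$F_{i+1}\le\gamma^2+(1-\gamma)F_i,\qquad(1-\gamma)^2F_i\le\gamma^2+(1-\gamma)F_{i+1}.$$

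If $\gamma\le1/2$, the second inequality yields $F_i\le4\gamma^2+(1+2\gamma)F_{i+1}\le F_{i+1}+20\gamma^2$. If $\gamma>1/2$, the same conclusion follows from $F_i\le4$.

Thus $|F_{i+1}-F_i|\le20\gamma_i^2$, and $F_s\le28\min(\gamma_{s-1},\gamma_s)$ for every $s$. Summing the increments from $s$ to $t$ and minimizing over $s$ gives $F_t\le28\lambda_t$. ∎

**Theorem 7 (Lower Bound - Generated Prototypes).** *Wherever the prototypes lie, $|P_t|\gtrsim\gamma_{t-1}^{-q}+\mu_t^{-q}$ for every $t$.*

*Proof.* Lemma 5 supplies the first term, which is trivial for $t=1$. For the second, put $\Gamma_j=\max(\gamma_{j-1},\gamma_j)$. We claim that whenever $\Gamma_j\le1/2$, which forces $1<j<N$,

$$F_j\le36\Gamma_j,\qquad F_{j\pm1}\le F_j+108\Gamma_j^2. \tag{7}$$

Rescale so that $r_j=1$. Then $r_{j+1}\le2$ and $r_{j+1}-r_{j-1}\le3\Gamma_j$. Let $p$ be a nearest prototype to $\theta\in\mathbb S$. The segment from $\theta$ to $p$ lies in the cell of $p$, hence between spheres $j-1$ and $j+1$. Therefore

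$$|\theta-p|^2=2|\theta|^2+2|p|^2-4\left|\tfrac{\theta+p}2\right|^2\le4(r_{j+1}^2-r_{j-1}^2)\le36\Gamma_j .$$

For $R=r_{j\pm1}$, separation gives

$$D_{j\pm1}(R\theta)^2<|R\theta-p|^2=(R-|p|)^2+2R\,(|p|-\langle p,\theta\rangle)\le9\Gamma_j^2+R\,|\theta-p|^2 .$$

Divide by $R^2$ and use $1/R\le1+2\Gamma_j\le2$. This gives $F_{j\pm1}\le36\Gamma_j^2+(1+2\Gamma_j)F_j$, and (7) follows.

If $\mu_t>1/4$, the required bound follows from $|P_t|\ge1$. Otherwise let $s$ attain the minimum defining $\mu_t$. Then $\Gamma_s\le1/4$, and every gap between spheres $s$ and $t$ is at most $1/2$. So (7) applies at $s$ and at every index strictly between $s$ and $t$. The sum of $\Gamma_j^2$ over these indices is at most $\Gamma_s+2\ell(s,t)$. Hence

$$F_t\le36\Gamma_s+108\big(\Gamma_s+2\ell(s,t)\big)\le216\mu_t. \qquad∎$$

### 2.4 Approximate solutions in fixed dimension

The upper and lower bounds match on every class, so summing them determines both optima.

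**Corollary 8 (Approximate Solution - Arbitrary Radii).** *For all radii,*

$$\mathrm{Sel}\asymp\sum_{t=1}^N\lambda_t^{-q},\qquad\mathrm{Gen}\asymp L+\sum_{t=1}^N\mu_t^{-q}.$$

For two spheres, both expressions have order $\gamma_1^{-q}$. Thus $L$ is, up to a constant factor, the total cost of separating each adjacent pair on its own. We now find how far apart $L$, $\mathrm{Gen}$ and $\mathrm{Sel}$ can be.

**Theorem 9 (Sharp Exponent).** *Let $\alpha=\frac{d+5}{d+3}$, so that $\alpha=7/5$ in the plane. For all radii,*

$$L\lesssim\mathrm{Gen}\le\mathrm{Sel}\lesssim L^\alpha .$$

*There are instances with arbitrarily large $L$ in which $\mathrm{Sel}\asymp\mathrm{Gen}^\alpha$, and others in which $\mathrm{Gen}\asymp L^\alpha$.*

*Proof.* The first inequality is Lemma 5 and the second is trivial. For the third, note that $\alpha=1+1/(q+2)$. Let $J=\lceil L^{1/(q+2)}\rceil$. Let $W_t$ be the sum of $\gamma_i^{-q}$ over the gaps $1\le i<N$ with $t-J\le i<t+J$. We show that $\lambda_t^{-q}\le W_t$.

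Let $s$ attain the minimum defining $\lambda_t$. If $|s-t|<J$, then $\lambda_t^{-q}\le\min(\gamma_{s-1},\gamma_s)^{-q}$, which is a term of $W_t$.

Otherwise, let $I$ consist of the $J$ gaps between spheres $s$ and $t$ that are nearest to $t$. By convexity of $y\mapsto y^{-2/q}$,

$$\lambda_t\ge\sum_{i\in I}\big(\gamma_i^{-q}\big)^{-2/q}\ge J\,(W_t/J)^{-2/q}.$$

Since $W_t\le L\le J^{q+2}$, this gives $\lambda_t^{-q}\le W_t^2/J^{q+2}\le W_t$.

Each gap contributes to at most $2J$ of the sums $W_t$. Hence $\sum_t\lambda_t^{-q}\le2JL\le4L^\alpha$.

For the examples, let $N\ge4$ and put

$$g=N^{-(q+1)/q},\qquad\varepsilon=Ng^2=N^{-(q+2)/q}<g.$$

First take $\gamma_1=\varepsilon$ and $\gamma_2=\dots=\gamma_{N-1}=g$. Then $L\asymp N^{q+2}$. Every sphere borders a gap of size at least $g$, so $\mu_t\ge g$ and $\mathrm{Gen}\asymp N^{q+2}$. On the other hand, $\varepsilon\le\lambda_t\le\varepsilon+Ng^2=2\varepsilon$ for all $t$, so $\mathrm{Sel}\asymp N^{q+3}$.

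Now also reduce $\gamma_2$ to $\varepsilon$. We still have $L\asymp N^{q+2}$. Taking $s=2$ shows that $\varepsilon\le\mu_t\le2\varepsilon$ for all $t$, so $\mathrm{Gen}\asymp N^{q+3}$. ∎

### 2.5 Exact rates in high dimension

The factors hidden above can grow exponentially with $d$. We now fix the radii and let $d\to\infty$.

For selected prototypes, put $H_t(\theta)=\max_{p\in P_t}\langle p,\theta\rangle$. Then $D_t(R\theta)^2=R^2+r_t^2-2RH_t(\theta)$. Comparing adjacent classes and chaining, as in Theorem 3, shows that separation is equivalent to

$$m_t^-<H_{t+1}(\theta)-H_t(\theta)<m_t^+\qquad(1\le t<N,\ \theta\in\mathbb S), \tag{8}$$

where

$$m_t^-=\frac{r_{t+1}^2-r_t^2}{2r_{t+1}},\qquad m_t^+=\frac{r_{t+1}^2-r_t^2}{2r_t}.$$

Call the prototypes *aligned* if $P_t=r_tA$ for a single set $A\subset\mathbb S$. For aligned prototypes, (8) reduces to

$$\max_{a\in A}\langle a,\theta\rangle>1-\tfrac12\min_i\gamma_i\qquad\text{for all }\theta\in\mathbb S. \tag{9}$$

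**Theorem 10 (Worst Case - High Dimension).** *For all radii, $\limsup_{d\to\infty}(\mathrm{Sel}/\mathrm{Gen})^{1/d}\le\sqrt2$. No smaller constant works for all radii.*

*Proof.* Let $\gamma=\min_i\gamma_i$. By (2), (9) and Lemma 5, the upper limit is at most

$$\left(\frac{2\gamma-\gamma^2}{\gamma-\gamma^2/4}\right)^{1/2}\le\sqrt2 .$$

For sharpness, let every gap equal $\gamma$, and take $N$ large. Summing the lower inequalities in (8) and using $H_1\ge-r_1$ gives $H_N/r_N>1-\gamma/2-2r_1/r_N$. Hence $\mathrm{Sel}\ge M_d(1-\gamma/2-2r_1/r_N)$.

For generation, fix $\kappa\in(1-\gamma,1)$ and choose $A\subset\mathbb S$ with $h(\theta):=\max_{a\in A}\langle a,\theta\rangle>\kappa$ for all $\theta$. Put $P_t=\frac{2\kappa}{2-\gamma}r_tA$. Then $D_t^2-D_{t+1}^2$ at $R\theta$ has the sign of $Rh(\theta)-\kappa r_{t+1}$. This is negative for $R\le r_t$ and positive for $R\ge r_{t+1}$, so the classes are separated. By (2) and Lemma 5, $\mathrm{Gen}^{1/d}\to(2\gamma-\gamma^2)^{-1/2}$. Now let $N\to\infty$ and then $\gamma\to0$. ∎

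For equally spaced radii, alignment loses almost this entire factor. We show that it can be recovered by selected prototypes.

**Theorem 11 (Exact Rate - Equally Spaced Radii).** *There is an $N_0$ such that, for every $N\ge N_0$ and radii $r_t=t$,*

$$\lim_{d\to\infty}\mathrm{Sel}^{1/d}=\lim_{d\to\infty}\mathrm{Gen}^{1/d}=\frac N{\sqrt{2N-1}}.$$

*The corresponding limit for aligned prototypes is $2N/\sqrt{4N-1}$.*

The prototypes will be aligned on the inner spheres and then fan out along short arcs. The next lemma sets the speed at which they do so. From now on, $m_t^-=\frac{2t+1}{2t+2}$ and $m_t^+=\frac{2t+1}{2t}$.

**Lemma 12 (Rotation Schedule).** *For all large $N$ and every $\kappa\in(1-1/N,1)$, there are angles $\pi/2>w_1\ge\dots\ge w_N>0$ with the following properties. Put*

$$\Delta_t=w_t-w_{t+1},\qquad\chi=\frac{(1-\kappa^2)\sin^2(w_1-w_N)}{\kappa^2\sin^2w_1}.$$

*Then for $1\le t<N$:*

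- *(a) $1+2t(t+1)(1-\cos\Delta_t)<(m_t^+)^2$;*
- *(b) $\kappa\big((t+1)\cos w_{t+1}-t\cos w_t\big)>m_t^-$;*
- *(c) $(t+1)\cos\Delta_t-t>m_t^-\sqrt{1+\chi}$.*

*Proof.* It suffices to treat $\kappa_0=1-1/N$, allowing equality in (a) and (b). Increasing $\kappa$ then makes (b) strict and preserves (c). Multiplying all angles by a number slightly below 1 makes (a) strict and preserves the other two.

*Choice of angles.* Define

$$\epsilon_t=\frac{m_t^-}{\kappa_0}-1=\frac{2t+2-N}{(N-1)(2t+2)},\qquad\xi_N=\frac12-\frac1{4(N-1)},\qquad\xi_t=\xi_{t+1}+\epsilon_t .$$

Uniformly for $\tau=t/N\in[1/10,1]$, Riemann sums give

$$N\epsilon_t=1-\frac1{2\tau}+O(1/N),\qquad2\xi_t=3-2\tau+\log\tau+O(1/N). \tag{10}$$

The function $3-2\tau+\log\tau$ exceeds $0.4$ on this interval.

Let $T$ be the largest $t\in[N/10,N]$ with $\xi_t+t\epsilon_{t-1}\le0$. By (10), the left side equals $1+\frac12\log\tau+O(1/N)$. Hence $T$ exists and $T/N\to e^{-2}$.

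Put $X_t=t-\xi_t$, so that $X_{t+1}-X_t=1+\epsilon_t$. Define $w_t=\arccos(X_t/t)$ for $t\ge T$, and $w_t=w_T$ for $t<T$. For $t>T$, the choice of $T$ gives $X_t/t<X_t-X_{t-1}$, which is equivalent to $w_{t-1}>w_t$.

*Condition (b).* Equality holds for $t\ge T$. For $t<T$, the choice of $T$ gives $\kappa_0\cos w_T\ge\kappa_0(1+\epsilon_{T-1})=m_{T-1}^-\ge m_t^-$.

*Condition (a).* This is trivial for $t<T$, so let $t\ge T$. Put $Y_t=t\sin w_t$ and $j=N-1-t$. The left side of (a) is the squared distance from $(X_t,Y_t)$ to $(X_{t+1},Y_{t+1})$. We therefore need

$$(Y_{t+1}-Y_t)^2\le Z_t:=(m_t^+)^2-(1+\epsilon_t)^2 .$$

We have $m_t^+-1-\epsilon_t=\frac{(2t+1)j}{2t(t+1)(N-1)}$ and $Y_t^2=2t\xi_t-\xi_t^2$. Thus

$$Z_t=\frac{2j}{tN}\big(1+O(1/N)\big),\qquad(Y_t+Y_{t+1})^2=8t\xi_t\big(1+O(1/N)\big).$$

Also,

$$E_t:=Y_{t+1}^2-Y_t^2=(1+\epsilon_t)(\xi_t+\xi_{t+1})-(2t+1)\epsilon_t .$$

Since $\epsilon_{N-1}=\frac1{2(N-1)}$ and $\xi_{N-1}+\xi_N=1$, we have $E_{N-1}=0$. Since $\epsilon_t=O(1/N)$ and $\epsilon_{t+1}-\epsilon_t=O(1/N^2)$, consecutive values of $E_t$ differ by $O(1/N)$. Therefore $E_t=O(j/N)$ and $(Y_{t+1}-Y_t)^2=O(j^2/N^3)$. This is at most $Z_t$ whenever $j\le c_0N$, for a small absolute constant $c_0>0$.

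For $j>c_0N$, write $u=1-\tau$. By (10), uniformly in this range,

$$\frac{(Y_{t+1}-Y_t)^2}{Z_t}=\frac{(4u+\log\tau)^2}{8u(1+2u+\log\tau)}+o(1).$$

The denominator minus the numerator is $8(1-e^{-y})-y^2$, where $y=-\log\tau$. This function is concave, vanishes at $y=0$, and is positive at $y=\log10$. The fraction is therefore below 1 on the compact interval $1/10\le\tau\le1-c_0$. This proves (a) for large $N$.

*Condition (c).* By (10), $Nw_N^2\to1$ and $Nw_1^2\to e^2-2$. Consequently

$$N\chi\to2\big(1-(e^2-2)^{-1/2}\big)^2<0.65 .$$

For large $N$, the right side of (c) is at most $(1-\frac1{2N})(1+\frac1{3N})<1-\frac1{6N}$. The left side equals 1 for $t<T$. For $t\ge T$, condition (a) shows that it is at least $1-1/t^2=1-O(N^{-2})$. ∎

*Proof of Theorem 11.* The aligned rate follows from (2) and (9). Lemma 5 gives $\mathrm{Sel}\ge\mathrm{Gen}\ge M_d(1-1/N)$, which is the required lower bound. It remains to show that $\limsup\mathrm{Sel}^{1/d}\le(1-\kappa^2)^{-1/2}$ for each $\kappa\in(1-1/N,1)$.

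*Construction.* Take the angles of Lemma 12 and put $\sigma_t=w_1-w_t$. Define $\phi\in(0,\pi/2)$ by

$$\tan\phi=\frac{\sqrt{1-\kappa^2}}{\kappa\sin w_1}.$$

Let $\mathcal Z$ be the centres of a smallest covering of $\mathbb S$ by caps with parameter $\kappa\cos w_1$. For each $z\in\mathcal Z$, let $\mathcal V_z$ be the centres of a smallest covering of the unit sphere of $z^\perp$ by caps with parameter $\cos\phi$. Since $(1-\kappa^2\cos^2w_1)\sin^2\phi=1-\kappa^2$, (2) shows that there are $(1-\kappa^2)^{-d/2+o(d)}$ pairs $(z,v)$ with $v\in\mathcal V_z$.

For the moment, let $P_t$ be the union over these pairs of the arcs

$$\{t(z\cos\sigma+v\sin\sigma):0\le\sigma\le\sigma_t\}.$$

We verify (8) with slack independent of $d$ and $\theta$. Replacing each arc by $K$ equally spaced points changes $H_t$ by $O(N/K)$. A value of $K$ independent of $d$ then preserves (8), which proves the theorem.

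*Upper inequality.* Each point of an arc on sphere $t+1$ is within angle $\Delta_t$ of the corresponding arc on sphere $t$. So $H_{t+1}-H_t$ is at most the square root of the left side of (a), which is less than $m_t^+$.

*Two estimates.* Fix $\theta\in\mathbb S$. Given $z\in\mathcal Z$, choose $v\in\mathcal V_z$ maximizing $\langle v,\theta\rangle$. Then $\langle v,\theta\rangle\ge\cos\phi\sqrt{1-\langle z,\theta\rangle^2}$. Write

$$(\langle z,\theta\rangle,\langle v,\theta\rangle)=b(\cos\psi,\sin\psi),\qquad b>0,\quad0\le\psi\le\pi .$$

The inequality for $\langle v,\theta\rangle$ rearranges to

$$b\ge\beta(\psi):=(1+\sin^2\psi\tan^2\phi)^{-1/2}. \tag{11}$$

The function $\beta$ decreases on $[0,\pi/2]$, with $\beta(w_1)=\kappa$ and $\beta(\sigma_N)=(1+\chi)^{-1/2}$.

We also have

$$H_t(\theta)\ge\kappa t\cos w_t. \tag{12}$$

To prove this, choose $z$ with $\langle z,\theta\rangle\ge\kappa\cos w_1$. If $\psi\le w_1$, then $b\ge\kappa$ and some $\sigma\in[0,\sigma_t]$ is within $w_t$ of $\psi$. If $\psi>w_1$, then $\langle v,\theta\rangle\ge\kappa\sin w_1$, and the endpoint $\sigma=\sigma_t$ gives (12).

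*Lower inequality.* Now let $z$ belong to an arc attaining $H_t(\theta)$. Since $\sin\sigma\ge0$ on every arc, we may take $v$ as above.

If $\psi\le\sigma_t$, then $H_t=tb$ and $H_{t+1}\ge(t+1)b$. The difference is at least $(1+\chi)^{-1/2}$, which exceeds $m_t^-$ by (c).

If $\psi>\sigma_t$, then $H_t=tb\cos(\psi-\sigma_t)$, and

$$H_{t+1}-H_t\ge b\,k(\psi),\qquad k(\psi):=(t+1)\cos(\psi-\sigma_{t+1})-t\cos(\psi-\sigma_t).$$

By (c) and (b) respectively, both $\beta(\sigma_t)k(\sigma_t)$ and $\beta(w_1)k(w_1)$ exceed $m_t^-$. Let $m^*$ be the smaller of the two. It does not depend on $d$ or $\theta$, and we show that $b\,k(\psi)\ge m^*$.

Suppose first that $\psi\le w_1$. The function $k-m^*/\beta$ is the restriction to the unit circle of a linear function minus the norm $m^*\sqrt{x^2+y^2/\cos^2\phi}$. The set where such a function is nonnegative is a convex cone. This cone contains the directions $\sigma_t$ and $w_1$, so it contains $\psi$. By (11), $b\,k(\psi)\ge\beta(\psi)k(\psi)\ge m^*$.

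Suppose instead that $\psi>w_1$. Since $H_t>0$, we have $w_t<\psi-\sigma_t<\pi/2$, and

$$b\,k(\psi)=\frac{H_t}t\Big[(t+1)\big(\cos\Delta_t+\tan(\psi-\sigma_t)\sin\Delta_t\big)-t\Big].$$

The bracket is positive by (c) and nondecreasing in $\psi$. Replacing $\psi$ by $w_1$ in the bracket and using (12) gives $b\,k(\psi)\ge\kappa\,k(w_1)\ge m^*$. This completes the verification of (8). ∎

## 3 Computational Results

The FindPUGS algorithm of Sucholutsky and Schonlau (2020b) works greedily outward from the centre. For arbitrary radii, Theorems 6 and 7 show that narrow gaps also constrain the spheres inside them. Algorithm 1 accounts for both directions using the two-pass distance transform of Rosenfeld and Pfaltz (1966).

> **Algorithm 1: Finding Prototype Scales in Two Passes**
>
> **Input:** the gaps $\gamma_0,\dots,\gamma_N$.
> **Result:** $(\lambda_t)$ for selection, or $(\mu_t)$ for generation.
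>
> 1. For $t=1,\dots,N$, set $y_t\leftarrow\min(\gamma_{t-1},\gamma_t)$ for selection, or $y_t\leftarrow\max(\gamma_{t-1},\gamma_t)$ for generation.
> 2. For $t=1,\dots,N-1$, set $y_{t+1}\leftarrow\min(y_{t+1},\,y_t+\gamma_t^2)$.
> 3. For $t=N-1,\dots,1$, set $y_t\leftarrow\min(y_t,\,y_{t+1}+\gamma_t^2)$.
> 4. Return $(y_t)$.

Write $y_s^0$ for the initial values. The output at $t$ is the minimum of $y_s^0+\ell(s,j)+\ell(j,t)$ over all $s$ and all $j\ge\max(s,t)$. The best $j$ is $\max(s,t)$, so the algorithm is correct. It uses $O(N)$ arithmetic operations, and Theorems 3 and 4 turn its output into prototypes that are optimal on every class up to a factor depending only on $d$.

Table 1 evaluates Corollary 8 on four planar datasets. Its entries are derived analytically, as in the proof of Theorem 9.

| Dataset of $N$ circles | $L$ | $\mathrm{Gen}$ | $\mathrm{Sel}$ |
|---|---|---|---|
| Equally spaced, $r_t=t$ | $N^{3/2}$ | $N^{3/2}$ | $N^{3/2}$ |
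| All relative gaps equal to $N^{-3}$ | $N^{5/2}$ | $N^{5/2}$ | $N^{5/2}$ |
| One of those gaps reduced to $N^{-5}$ | $N^{5/2}$ | $N^{5/2}$ | $N^{7/2}$ |
| Two adjacent gaps reduced to $N^{-5}$ | $N^{5/2}$ | $N^{7/2}$ | $N^{7/2}$ |

**Table 1.** Orders of growth. One narrow gap multiplies the cost of selection by the number of classes. Two adjacent narrow gaps do the same for generation.

## 4 Conclusion

The number of 1-NN prototypes needed for concentric classes depends on the whole sequence of radii. We determined it up to a factor depending only on the dimension, for both selection and generation. The exponent $(d+5)/(d+3)$ describes exactly how far selection can fall behind generation, and how far either can exceed the cost of the adjacent pairs. For many equally spaced spheres in high dimension, suitably rotated selected prototypes attain the same exponential rate as unrestricted ones. We have not determined the leading constants in the plane or the smallest $N_0$ in Theorem 11, and both are natural questions for further work.
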